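\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\begin{document}

\begin{center}
\Large{A short proof of the efficiency of the eigenvector of a simple perturbed pairwise comparison matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A weight vector is efficient for a pairwise comparison matrix if none of its ratios can be brought closer to the corresponding entry without moving another ratio farther from its own entry. \'Abele-Nagy and Boz\'oki proved that the principal right eigenvector is efficient whenever the matrix arises from a consistent one by changing a single reciprocal pair of entries. We derive this theorem directly from the definitions. A better weight vector would force the principal eigenvalue to be both larger and smaller than the size of the matrix. The argument needs no formula for the eigenvector and no characterization of efficiency, and the value of the perturbed entry plays no role in it.
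\end{abstract}

\section{Introduction}

In multi-attribute decision making, the weights of $n\geq 3$ criteria or alternatives are often estimated from judgments on their ratios. The judgments form a \emph{pairwise comparison matrix} (PCM), that is, a positive $n\times n$ matrix $\mathbf{A}=[a_{ik}]$ with $a_{ki}=1/a_{ik}$ for all $i,k$. In particular, $a_{ii}=1$. The matrix is \emph{consistent} if $a_{ik}=a_{ij}a_{jk}$ for all $i,j,k$.

Saaty's eigenvector method \cite{Saaty} takes the weights from the \emph{principal right eigenvector}, the positive solution $\mathbf{w}$, unique up to scaling, of
\[
\mathbf{A}\mathbf{w}=\lambda\mathbf{w},
\]
where $\lambda>0$ is the Perron eigenvalue. Since $w_i/w_k$ is meant to approximate $a_{ik}$, one would like these approximations to be Pareto optimal.

\begin{definition}\label{def:efficient}
A positive vector $\mathbf{w}$ is \emph{efficient} for $\mathbf{A}$ if there is no positive vector $\mathbf{w}'$ that satisfies
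\begin{equation}\label{eq:asgood}
\left|a_{ik}-\frac{w'_i}{w'_k}\right|\leq\left|a_{ik}-\frac{w_i}{w_k}\right|
\qquad\text{for all } i,k,
\end{equation}
with at least one inequality strict.
\end{definition}

Blanquero, Carrizosa and Conde \cite{BCC} characterized efficiency by the strong connectivity of a digraph, and found that the principal right eigenvector may be inefficient. \'Abele-Nagy and Boz\'oki \cite{AB} showed that this cannot happen if $\mathbf{A}$ is \emph{simple perturbed}, that is, obtained from a consistent PCM by changing one entry and its reciprocal. Both of their proofs start from explicit eigenvector formulas of Farkas \cite{Farkas}, from which three lemmas determine the signs of the approximation errors. Da Cruz, Fernandes and Furtado \cite{CFF} recovered the result from a description of all efficient vectors of such a matrix.

The simplest earlier proof that we know is due to Furtado and Johnson \cite[Theorem 13]{FJcone}. It applies more generally, to every nonzero nonnegative combination of the columns of a consistent matrix perturbed in one row and column. They reduce the matrix to a normal form by two invariance lemmas, compute the signs of three types of errors along a Hamiltonian cycle, and then apply the digraph theorem of \cite{BCC}.

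The aim of this paper is to show that the signs of the errors need not be computed at all. We use only that the unperturbed rows are proportional, which leaves three indices to be put in order.

Some ingredients have been used before. The matrix $\mathbf{B}$ of Section 2 is Saaty's matrix of errors \cite{Saaty}, whose constant row sums were applied to efficiency in \cite{FJperron}. A reduction that removes repeated rows appears in \cite{FJblock}. Lemma \ref{lem:increase} is the elementary observation behind the sufficiency part of the digraph theorem. Our final contradiction is closest to the proof by Boz\'oki and F\"ul\"op \cite[Theorem 3.1]{BF} that the principal right eigenvector of any PCM is \emph{weakly} efficient, meaning that it cannot be improved in all off-diagonal positions at once. Their idea is that an acyclic pattern of errors conflicts with the eigenvector equation. Our contribution is that for a simple perturbed PCM an improvement in even one position leads to such a conflict. None of these results is assumed below.

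\section{Simple perturbed matrices and their errors}

Let $\mathbf{A}$ be simple perturbed. Renumbering the indices only permutes the coordinates of the eigenvector and the inequalities (\ref{eq:asgood}), so we may take the changed entries to be $a_{12}$ and $a_{21}$. Rows $3,\dots,n$ are then rows of a consistent matrix, and so
\begin{equation}\label{eq:rows}
a_{jk}=a_{j3}\,a_{3k}\qquad\text{for all } j\geq3 \text{ and all } k.
\end{equation}
Nothing else about the perturbation will be needed.

From now on, $\mathbf{w}$ is the principal right eigenvector of $\mathbf{A}$. Divide each entry of $\mathbf{A}$ by its approximation:
\[
\mathbf{B}=[b_{ik}],\qquad b_{ik}=a_{ik}\,\frac{w_k}{w_i}.
\]
Then $\mathbf{B}$ is a PCM, and the equation $\mathbf{A}\mathbf{w}=\lambda\mathbf{w}$ says that \emph{every row of $\mathbf{B}$ has sum $\lambda$}.

\section{Efficiency of the principal right eigenvector}

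\begin{lemma}\label{lem:columns}
Columns $3,\dots,n$ of $\mathbf{B}$ are equal.
\end{lemma}
\begin{proof}
By (\ref{eq:rows}), $b_{jk}=b_{j3}b_{3k}$ for $j\geq3$, so rows $3,\dots,n$ of $\mathbf{B}$ are proportional. Having the same positive sum, they are equal. By reciprocity, so are the corresponding columns.
\end{proof}

\begin{lemma}\label{lem:increase}
Let a positive vector $\mathbf{w}'$ satisfy (\ref{eq:asgood}), and put $t_i=w'_i/w_i$. If $t_i>t_k$, then $b_{ik}>1$.
\end{lemma}
\begin{proof}
Otherwise $a_{ik}\leq w_i/w_k<w'_i/w'_k$, contrary to (\ref{eq:asgood}).
\end{proof}

\begin{theorem}[\'Abele-Nagy and Boz\'oki \cite{AB}]\label{thm:main}
Every simple perturbed PCM has an efficient principal right eigenvector.
\end{theorem}
\begin{proof}
Let $\mathbf{w}'$ and $t_i$ be as in Lemma \ref{lem:increase}. If all $t_i$ are equal, then no inequality in (\ref{eq:asgood}) is strict. Suppose therefore that $t_1,t_2,t_j$ are not all equal for some $j\geq3$.

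List the indices $1,2,j$ as $p,q,r$ so that $t_p\geq t_q\geq t_r$. At most one pair $i,k$ of them is tied. Since $b_{ik}b_{ki}=1$, we can list that pair in an order for which its entry in $\mathbf{B}$ is at least $1$. Applying Lemma \ref{lem:increase} to the untied pairs, we have
\[
b_{pq}\geq1,\qquad b_{qr}\geq1,\qquad b_{pr}>1.
\]
By Lemma \ref{lem:columns}, every column of $\mathbf{B}$ equals column $p$, $q$ or $r$. Thus the values in row $p$ are $1,\,b_{pq},\,b_{pr}$, which gives $\lambda>n$. The values in row $r$ are $1/b_{pr},\,1/b_{qr},\,1$, which gives $\lambda<n$. This is a contradiction.
\end{proof}

The same reasoning covers a larger class of matrices.

\begin{corollary}\label{cor:groups}
If the rows of a PCM can be split into three nonempty groups, each consisting of proportional rows, then its principal right eigenvector is efficient.
\end{corollary}
\begin{proof}
As in Lemma \ref{lem:columns}, the rows of $\mathbf{B}$ in one group are proportional and have the same sum, so they are equal, and so are the corresponding columns. The proof of Theorem \ref{thm:main} therefore applies with one index from each group in place of $1,2,j$. It gives $t_i=t_k$ whenever $i$ and $k$ belong to different groups. Hence all $t_i$ are equal.
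\end{proof}

This includes every $3\times3$ PCM. It also allows a whole block $I\times K$ of a consistent matrix, with $I\cap K=\emptyset$, to be multiplied by a common positive factor, while the block $K\times I$ is divided by it.

\section{A numerical example}

The following example is not needed for the proof. It shows which step depends on having only three groups.

\begin{example}\label{ex:four}
Take the matrix $\mathbf{A}$ from the first example of \cite{AB}. Its Perron eigenvalue is $\lambda\approx4.167$, and
\[
\mathbf{A}=\begin{pmatrix}
1&1&1/5&1/5\\
1&1&1/3&1/7\\
5&3&1&1/4\\
5&7&4&1
\end{pmatrix},
\qquad
\mathbf{B}\approx\begin{pmatrix}
1&0.994&0.626&1.546\\
1.006&1&1.050&1.111\\
1.597&0.953&1&0.617\\
0.647&0.900&1.620&1
\end{pmatrix}.
\]
The off-diagonal entries in row $2$ of $\mathbf{B}$ exceed $1$. A small increase of $w_2$ thus improves every ratio that it changes, and $\mathbf{w}$ is inefficient. For this improvement $t_2>t_1=t_3=t_4$. Row $2$ plays the role of row $p$, but none of the three tied indices can serve as $r$, because $b_{14}$, $b_{43}$ and $b_{31}$ all exceed $1$.
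\end{example}

Two tied indices can always be ordered in agreement with $\mathbf{B}$, while three may form a cycle. In particular, Corollary \ref{cor:groups} is false for four groups.

\section{Conclusions and open questions}

The efficiency of the principal right eigenvector of a simple perturbed PCM follows from two properties of its error matrix: the row sums are equal, and there are at most three different columns. The proof treats all $n\geq3$ and all sizes and directions of the perturbation at once, and it does not even rely on the classical inequality $\lambda\geq n$.

We have not addressed the general question of \cite{AB}, which asks for a condition that is both necessary and sufficient for the eigenvector to be efficient. Corollary \ref{cor:groups} and Example \ref{ex:four} suggest a narrower one. With three groups of proportional rows, the sizes of the groups are irrelevant. How does efficiency depend on these sizes when there are four groups?

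\end{document}
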